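# CONDITIONAL LOWER BOUNDS FOR MINIMIZING THE SUM OF RADII OR DIAMETERS OF A FIXED NUMBER OF CLUSTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed $k$, an $n$-point metric space can be partitioned in polynomial time into $k$ clusters of minimum total radius or minimum total diameter. We bound the exponents of both problems from both sides. For radii and even $k\ge4$, the exponent is at least $7k/6$ under the 3-uniform hyperclique hypothesis. For combinatorial algorithms it is at least $5k/4$ under the combinatorial clique hypothesis. We attain the exponent $4k/3+O(1)$, even without the triangle inequality. For diameters, with weights of $O(n)$ bits, the Exponential Time Hypothesis excludes time $f(k)n^{o(k)}$, and the combinatorial clique hypothesis forces exponent $k/4-O(1)$ on combinatorial algorithms. We attain the exponent $k/2+o(k)$, improving on $5k+O(1)$. Thus, under the hyperclique hypothesis, metric radii are strictly harder than metric diameters for large fixed $k$.

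**CR Classification:** F.2.2, G.2.2

**Key words:** clustering, sum of radii, sum of diameters, conditional lower bounds, exact algorithms

## 1. Introduction

### 1.1 Motivation

Doddi, Marathe, Ravi, Taylor and Widmayer [7] obtained two results for a fixed number $k$ of clusters by trying every choice of $k$ among $n^2$ balls. This search minimizes the sum of radii exactly, and in a metric it approximates the sum of diameters within a factor of 2. They also noted that without the triangle inequality radii are the easier objective, since diameters are then NP-hard for $k=3$.

We ask how far this $n^{2k}$ search can be improved. For radii, the natural target is $n^{k+O(1)}$, the cost of trying all centers, which suffices for $k$-center and $k$-median. We show that this target is out of reach under the hyperclique hypothesis. The metric diameter problem, on the other hand, can be solved exactly in about the square root of that time. Under that hypothesis, the triangle inequality therefore reverses the comparison made in [7].

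### 1.2 Problem Formulation and Previous Work

An instance consists of a set $V$ of $n$ nodes, symmetric nonnegative weights $\omega(u,v)$ with $\omega(v,v)=0$, and an integer $k\le n$. The diameter $\mathrm{DIA}(C)$ of a set $C$ is the largest weight inside it. Its radius is $\min_{c\in C}\max_{v\in C}\omega(c,v)$, and a minimizing $c$ is a center. CMSD and CMSR ask for a partition of $V$ into at most $k$ clusters of least total diameter and least total radius, respectively. As in [7], the subscript $\Delta$ indicates that $\omega$ obeys the triangle inequality.

Behsaz and Salavatipour [2] answered a question of [7] by solving $\mathrm{CMSD}_\Delta$ in time $n^{O(k^2)}$. Banerjee, Bartal, Gottlieb and Hovav [1] reduced this to $n^{5k+O(1)}$. Under the Exponential Time Hypothesis (ETH), they proved lower bounds of $2^{\Omega(k)}$ for $\mathrm{CMSD}_\Delta$ and $n^{\Omega(k)}$ for $\mathrm{CMSR}_\Delta$. Gadekar [9] showed that $\mathrm{CMSR}_\Delta$ is W[2]-hard. His reduction starts from covering by $k$ sets, a problem solvable in time $n^{k+O(1)}$, so it cannot give a larger exponent.

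Our lower bounds start from the following problem.

**$(h,t)$-Clique**

*Instance:* An $h$-uniform hypergraph with $t$ parts, each a copy of $\{1,\dots,N\}$.

*Question:* Can one vertex be chosen from each part so that every $h$ chosen vertices form an edge?

The *hyperclique hypothesis* states that $(3,t)$-Clique has no $O(N^{t-\epsilon})$ algorithm for any $t\ge4$ and $\epsilon>0$ [15]. The *combinatorial clique hypothesis* states the same for $(2,t)$-Clique, $t\ge3$, and combinatorial algorithms. The latter is the customary informal term for algorithms that avoid fast matrix multiplication and similar algebraic methods. ETH implies that $(2,t)$-Clique has no $f(t)N^{o(t)}$ algorithm for any computable $f$ [6].

### 1.3 Summary of Results

Below, $\epsilon>0$ is arbitrary and $O_k$ hides factors depending only on $k$. Upper bounds count additions and comparisons of weights at unit cost.

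1. Let $k\ge4$ be even. Under the hyperclique hypothesis, $\mathrm{CMSR}_\Delta$ has no $O(n^{7k/6-\epsilon})$ algorithm. Under the combinatorial clique hypothesis, it has no combinatorial $O(n^{5k/4-\epsilon})$ algorithm. Both hold for integer weights of size $O_k(n)$ (Theorem 3).
2. CMSR has a combinatorial algorithm with running time $O_k(n^{4k/3+O(1)})$ (Theorem 4).
3. Under ETH, $\mathrm{CMSD}_\Delta$ has no $f(k)n^{o(k)}$ algorithm. Under the combinatorial clique hypothesis, it has no combinatorial $O(n^{(k-1)/4-\epsilon})$ algorithm for $k=17,21,25,\dots$. These bounds use integer weights of $O(n)$ bits (Theorem 2).
4. $\mathrm{CMSD}_\Delta$ has a combinatorial algorithm with running time $O_k(n^{k/2+O(k^{2/3})})$ (Theorem 1).

The leading constants of our upper and lower bounds do not match.

### 1.4 Other Related Work

Approximation algorithms began with [7] and [5]. Approximation schemes are now known for both metric problems with parameter $k$ [13], and for metric radii with unrestricted $k$ [17]. Exact algorithms for few Euclidean balls appear in [8].

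Once the centers are fixed, choosing the radii is an empty anchored box problem in $k$ dimensions. Reductions to such problems encode one value in two opposed coordinates [10], [12]. Section 5.1 combines this device with the geometrically growing radii of [11], [1], [9]. The additional step is to make centers and radii encode different parts of one clique, so that their contributions to the exponent add.

Chan [4] finds a maximum-volume empty anchored box in time $\tilde O(n^{5k/12})$, using the partition of Overmars and Yap [16] to reach constraints on two coordinates. Section 5.2 follows that plan. It handles those constraints by the merging technique of Guillemot and Marx [14], which underlies twin-width [3].

The witnesses in Lemma 1(a) are from [2], and Lemma 1(b) resembles a packing argument in [1]. Carving out balls and guessing the few clusters they cut goes back to [11].

### 1.5 Organization

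Section 2 collects properties of optimal solutions. Sections 3 and 4 give the algorithm and the lower bound for diameters. Section 5 treats radii and can be read independently. Section 6 lists open questions.

## 2. Preliminaries

Sections 2–4 concern metric instances. Write $B(z,r)=\{v:\omega(z,v)\le r\}$.

### 2.1 Irreducible Solutions

A family of disjoint clusters is *irreducible* if the union of any two or more of them has diameter greater than the sum of their diameters. Fix an optimal solution $\mathcal C$ with as few clusters as possible. It is irreducible, since a violating subfamily could be merged.

**LEMMA 1.**

*(a) For distinct $K,C\in\mathcal C$, some $q\in K$, called a witness against $C$, satisfies $\omega(q,x)>\mathrm{DIA}(K)$ for all $x\in C$. In particular, nodes of different clusters are at positive distance.*

*(b) If every cluster in a subfamily of $\mathcal C$ meets a set $X$, then, apart from the two largest, their diameters sum to at most $\mathrm{DIA}(X)$.*

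*(c) Let $U$ be a union of at least two clusters, and let $u$ belong to a farthest pair of $U$. For some $y\in U$, the set $U\cap B(u,\omega(u,y))$ is a union of some, but not all, of these clusters.*

PROOF. (a) A farthest pair $q,p$ of $K\cup C$ has distance greater than $\mathrm{DIA}(K)+\mathrm{DIA}(C)$. We may therefore take $q\in K$ and $p\in C$. Then $\omega(q,x)\ge\omega(q,p)-\mathrm{DIA}(C)>\mathrm{DIA}(K)$.

(b) The diameter of the union is at most $\mathrm{DIA}(X)$ plus the two largest diameters. Apply irreducibility.

(c) The values of $\omega(u,\cdot)$ on a cluster $C$ span an interval of length at most $\mathrm{DIA}(C)$. These intervals cover both ends of $[0,\mathrm{DIA}(U)]$, but their total length is less than $\mathrm{DIA}(U)$. Choose an uncovered value $r$, and let $y$ be a node of $U\cap B(u,r)$ farthest from $u$. □

### 2.2 Guessing

We describe algorithms as procedures that guess. A *node guess* has $n$ outcomes, and a *small guess* has $O_k(1)$ outcomes. Suppose that a correct run makes at most $g$ node guesses and $O_k(1)$ small guesses. We try all $O_k(n^g)$ runs within these limits and keep the cheapest feasible output. Only the correct run needs to be analyzed.

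**LEMMA 2.** *$\mathrm{CMSD}_\Delta$ can be solved in time $O_k(n^{k+1})$.*

PROOF. Start with the partition $\{V\}$. Guess a part containing several clusters, and split it by guessing the node $y$ of Lemma 1(c). At most $k-1$ splits produce $\mathcal C$, and each run takes time $O_k(n^2)$. □

### 2.3 A Carving Lemma

A ball *cuts* a cluster if it meets the cluster without containing it. Let $\mathcal F$ be a family of at most $k$ clusters, and let $R>0$. To *carve* at a node $z$, we choose $\rho\in\{jR/(2k):0\le j<2k\}$ and delete from $\mathcal F$ every cluster meeting $B(z,\rho)$. When $R$ is known, $\rho$ is a small guess.

**LEMMA 3.** *Suppose that the diameters in $\mathcal F$ sum to at most $4R$. For any sequence of nodes, even one chosen adaptively, we can carve so that at most 81 clusters in all are cut by the ball that deletes them.*

PROOF. Give $C$ the mass $1+2k\,\mathrm{DIA}(C)/R$. For any $z$, this bounds the number of allowed radii that cut $C$. The total mass is at most $9k$.

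If some allowed radius cuts no remaining cluster, use it. Otherwise, use one of the $k$ largest radii that cuts at most 9 clusters, which exists by averaging. In this case each of the $k$ smallest radii cuts some cluster. Those clusters have total mass at least $k$, and all of them are deleted. Hence this case occurs at most 9 times. □

## 3. Solving $\mathrm{CMSD}_\Delta$ for Fixed $k$

### 3.1 Algorithm Overview

The algorithm first finds a few clusters, called *hubs*. It then divides the other nodes into groups containing few clusters, and solves each group by Lemma 2.

Finding the hubs is the dominant cost. To separate a hub from another cluster, we need a witness. We will order the nodes so that at least half of the witnesses are discovered before they are needed. Only the rest must be guessed.

### 3.2 Correctness of the Algorithm

**LEMMA 4.** *For $m\ge2$, the family $\mathcal C$ can be divided into at most $83k/m$ hubs and groups of fewer than $m$ clusters each. Given the hubs, the union of every group can be found with at most $2k/m$ node guesses in total.*

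PROOF. Let $U$ be the union of the clusters not yet placed. While at least $m$ clusters remain, perform the following phase.

Choose a ball $B(z,R)$, with $z\in U$, that meets at least $m$ remaining clusters and has least radius. By Lemma 1(a), $R>0$. Among the remaining clusters meeting $B(z,2R)$, make the two largest hubs, and let $\mathcal F$ consist of the others. By Lemma 1(b), their total diameter is at most $4R$.

While $U\cap B(z,R)$ is nonempty, carve at its first node as in Lemma 3. Deleted clusters that are cut become hubs, and the other deleted clusters form a group. The carved ball lies in $B(z,2R)$, so every remaining cluster it meets belongs to $\mathcal F$. Its radius is below $R$, so the group has fewer than $m$ clusters.

Each carving places at least one cluster. Each phase places at least $m$ clusters and creates at most 83 hubs. The clusters left after the last phase form one more group.

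To reproduce this process, guess $z$ and a node at distance $R$ from it in each phase. The carving radii, and the step at which each hub is placed, are small guesses. The union of a group is what remains of $U$ in the carved ball once the new hubs are removed. □

The next lemma supplies the factor $1/2$.

**LEMMA 5.** *Let $K\in\mathcal C$. Suppose we know $D=\mathrm{DIA}(K)$ and a set $Z\supseteq K$ of diameter at most $2D$ that meets $\ell$ other clusters. Then $K$ can be found with at most $\ell/2+83$ node guesses.*

PROOF. If $D=0$, then $Z=K$ by Lemma 1(a). Otherwise, say that two nodes *conflict* if their distance exceeds $D$. To *eliminate* a cluster $C\ne K$, guess a witness $q\in K$ against it and discard all nodes outside $B(q,D)$. This removes all of $C$ and none of $K$.

Eliminate the two largest of the $\ell$ clusters, or all of them if $\ell<2$. By Lemma 1(b), the others form a family $\mathcal F$ to which Lemma 3 applies with $R=D/2$.

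We now divide the surviving nodes of $Z$ into classes. While two unclassified nodes conflict, take the first such pair and make a small guess of an endpoint outside $K$. Carve at that endpoint, eliminate the deleted clusters that are cut, and put the unclassified nodes of the ball into a new class. Every node of the endpoint's cluster is now classified or discarded, so there are at most $k$ steps. The nodes left over form the last class.

No class contains a conflict, since the radii are below $D/2$. Each surviving cluster $C\ne K$ meets only one class, because the first ball that meets it, if any, contains it. Its witness lies in a different class. Order the classes either by creation or in reverse, so that at most $\ell/2$ of these clusters precede their witnesses. Eliminate those clusters.

Finally, scan the classes in that order, keeping a node exactly when it conflicts with no node kept from an earlier class. Inductively, the nodes kept earlier are exactly those of $K$ in the earlier classes. Hence the nodes of $K$ in the current class are kept. Every other node is rejected by the witness against its cluster. □

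We must also ensure that different hubs seldom pay for the same cluster.

**LEMMA 6.** *Any $s$ clusters of $\mathcal C$ can be found with $k/2+O(s^2)$ node guesses.*

PROOF. Let the clusters be $H_1,\dots,H_s$, with diameters $D_1\ge\dots\ge D_s$. Guess a farthest pair of each $H_a$. This gives $D_a$ and a node $u_{aa}\in H_a$. For $a<b$, guess a farthest pair $u_{ab}\in H_a$, $u_{ba}\in H_b$ of $H_a\cup H_b$, and call its distance $D_{ab}$.

Once $H_1,\dots,H_{b-1}$ are known, put
$$Z_b=\bigcap_{a=1}^{s}B(u_{ba},D_b)\ \cap\ \bigcap_{a<b}\ \bigcap_{q\in H_a}B(q,D_{ab}).$$
This set contains $H_b$ and has diameter at most $2D_b$, so Lemma 5 finds $H_b$.

We claim that, for $a<b$, at most two clusters meet both $Z_a$ and $Z_b$. The two sets are at distance at least $\gamma=D_{ab}-D_a-D_b>0$. A cluster meeting both therefore has diameter at least $\gamma$, and it is neither $H_a$ nor $H_b$. Suppose there are three, with diameters $\delta_1\ge\delta_2\ge\delta_3\ge\gamma$.

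Since $2D_b<D_{ab}$, the set $H_a\cup Z_b$ has diameter at most $D_{ab}$. It contains $H_a$ and $H_b$ and meets all three clusters. The union of these five clusters thus has diameter at most
$$D_{ab}+\delta_1+\delta_2\le D_a+D_b+\delta_1+\delta_2+\delta_3.$$
This contradicts irreducibility and proves the claim.

If a cluster meets $j$ of the sets $Z_b$, then $j\le1+\binom j2$. Summing over clusters, the values of $\ell$ in the $s$ uses of Lemma 5 total at most $k+2\binom s2$. □

**THEOREM 1.** *$\mathrm{CMSD}_\Delta$ can be solved in time $O_k(n^{k/2+O(k^{2/3})})$.*

PROOF. For $k\ge2$, take $m=\lceil k^{2/3}\rceil$. Lemma 4 gives $O(k^{1/3})$ hubs. By Lemmas 6 and 4, the hubs and groups are found with $k/2+O(k^{2/3})$ node guesses. Guess the number of clusters in each group, and solve the groups separately by Lemma 2, in total time $O_k(n^m)$. The correct run costs no more than $\mathcal C$. □

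## 4. A Lower Bound for $\mathrm{CMSD}_\Delta$

### 4.1 The Construction

Given an instance of $(2,t)$-Clique, put $k=4t+1$. One large cluster will hold the clique. For each part, two small clusters choose a vertex and two more remove the other vertices.

A *chain* consists of consecutively numbered levels, each with $k+1$ nodes and a positive integer width. The distance between distinct nodes at levels $a\le b$ is the total width of levels $a,\dots,b$. This is a metric.

**OBSERVATION 1.** *If at most $k$ subsets of a chain cover certain levels, their total diameter is at least the total width of those levels.*

Indeed, each such level has two nodes in one subset. A subset with two or more nodes has diameter at least the total width of the levels it meets.

For $i=1,\dots,t$ in turn, define the following numbers. We omit the index $i$ when it is clear.
$$\theta_i=1+\sum_{j<i}S_j,\qquad w_0=0,\qquad w_u=2^u\theta\quad(1\le u\le N+1),$$
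$$\sigma=2^{N+1}\theta,\qquad L=w_1+\dots+w_N=\sigma-2\theta,\qquad S_i=(N+1)\sigma+L.$$
Part $i$ receives three chains:

- $X_i$ has levels $0,\dots,N$, and level $a$ has width $\sigma+w_{a+1}-w_a$.
- $Y_i$ has levels $0,\dots,N$, each of width $\sigma$.
- $Z_i$ has levels $1,\dots,N$, and level $u$ has width $w_u$.

Add $k+1$ *core* nodes. Each chain, and each core node by itself, is a *site*. Nodes in different sites are at distance $D+g$, where the symmetric excess $g$ is zero except in these cases:

| Rule | Pair of nodes | Condition | $g$ |
|---|---|---|---|
| (a) | level $a$ of $X_i$, level $b$ of $Y_i$ | $a+b\le N$ | $(N+2-a-b)\sigma$ |
| (b) | level 0 of $X_i$ or $Y_i$, a core node | none | $\sigma$ |
| (c) | level $v$ of $X_i$, level $u$ of $Z_i$ | $1\le v<u$ | $w_v+\dots+w_u$ |
| (d) | level $N+1-v$ of $Y_i$, level $u$ of $Z_i$ | $u<v\le N$ | $w_v$ |
| (e) | level $u$ of $Z_i$, level $u'$ of $Z_j$, $i\ne j$ | the two vertices are not adjacent | $1$ |

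Let $D$ be the least integer exceeding $\sum_iS_i$, all excesses, and all distances within sites. There are $n=\Theta(t^2N)$ nodes and the weights have $O(tN)$ bits. The instance can be written down in time $O_k(N^3)$.

### 4.2 Correctness of the Reduction

**LEMMA 7.** *The weights satisfy the triangle inequality.*

PROOF. A triangle on three sites has all sides in $[D,2D]$. For distinct $p,p'$ in one site and $q$ in another, it suffices to check that $|g(p,q)-g(p',q)|\le\omega(p,p')$.

Suppose $p,p'$ lie at levels $a\le a'$ of $X_i$ or $Y_i$. Their distance is at least $(a'-a+1)\sigma$. This bounds the change under rule (a), and the other rules give values at most $\sigma$.

Suppose they lie at levels $u\le u'$ of $Z_i$. Under rules (c) and (d), the change is a sum of some of the terms $w_u,\dots,w_{u'}$. Under rule (e), it is at most 1. □

**LEMMA 8.** *A clique exists if and only if the optimum is at most $D+\sum_iS_i$.*

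PROOF. Let $v_1,\dots,v_t$ be a clique. Form a cluster from the core and, for each $i$, the levels at least $v_i$ of $X_i$, the levels at least $N+1-v_i$ of $Y_i$, and level $v_i$ of $Z_i$. No rule applies inside it, so its diameter is $D$.

Write $v=v_i$. The rest of $X_i$ has diameter $v\sigma+w_v$, and the rest of $Y_i$ has diameter $(N+1-v)\sigma$. The levels of $Z_i$ on the two sides of $v$ form at most two clusters, of total diameter $L-w_v$. These clusters together cost $S_i$.

Conversely, take a solution within the stated budget. Some cluster $K$ contains two core nodes, so $\mathrm{DIA}(K)=D+e$ with $e\ge0$. The budget is below $2D$, so every other cluster lies in one site. Write the total diameter of the other clusters in $X_i,Y_i,Z_i$ as $S_i-s_i$. Then
$$s_i\le S_i,\qquad \sum_i s_i\ge e. \tag{1}$$

We claim that $s_i\le\max(0,e-\theta_i)$, and that $K$ meets $Z_i$ if $e=s_i=0$. Let $a$ and $b$ be the least levels of $X_i$ and $Y_i$ met by $K$, with value $N+1$ if there is none. By Observation 1, the other clusters in these two chains cost at least $(a+b)\sigma+w_a$.

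*Case 1: $a+b\ge N+2$.* Then $s_i\le L-\sigma<0$.

*Case 2: $a+b\le N$, or $a+b=N+1$ with $\min(a,b)=0$.* Rule (a) or (b) gives $e\ge(N+2-a-b)\sigma>0$. Hence
$$s_i\le(N+1-a-b)\sigma+L\le e-2\theta.$$

*Case 3: $a=v$ and $b=N+1-v$, with $1\le v\le N$.* Let $\Lambda$ be the set of levels of $Z_i$ met by $K$. Observation 1 gives
$$s_i\le\sum_{u\in\Lambda}w_u-w_v.$$
Note that $w_1+\dots+w_{v-1}=w_v-2\theta$. There are three possibilities.

- If $\Lambda\subseteq\{v\}$, then $s_i\le0$, with equality only if $\Lambda=\{v\}$.
- If $u=\max\Lambda>v$, rule (c) gives $e\ge w_v+\dots+w_u>0$. Hence $s_i\le e-2\theta$.
- Otherwise $\Lambda$ has a level below $v$ and none above. Rule (d) gives $e\ge w_v>0$, and $s_i\le w_v-2\theta\le e-2\theta$.

This proves the claim. If $e>0$, then by (1) there is a largest $i$ with $s_i>0$, and
$$\sum_js_j\le e-\theta_i+\sum_{j<i}S_j=e-1,$$
contradicting (1). Thus $e=0$, and the claim and (1) force $s_i=0$ for all $i$. So $K$ meets every $Z_i$. By rule (e), the levels it meets give a clique. □

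Lemmas 7 and 8, with $k=4t+1$ and $n=O_k(N)$, yield the following.

**THEOREM 2.** *Consider $\mathrm{CMSD}_\Delta$ with integer weights of $O(n)$ bits. Under ETH, it has no $f(k)n^{o(k)}$ algorithm for any computable $f$. Under the combinatorial clique hypothesis, for every $t\ge4$ and $\epsilon>0$, it has no combinatorial $O(n^{t-\epsilon})$ algorithm for $k=4t+1$.* □

## 5. The Sum of Cluster Radii

### 5.1 A Lower Bound Above $n^k$

Let $h\in\{2,3\}$ and $k=2p$. Take an instance of $(h,t)$-Clique with $t=hk+p$ and $N\ge2$. Assign $h$ *private* parts to each index $i\in\{1,\dots,k\}$, and one *shared* part to each pair $(2j-1,2j)$. Centers will choose the vertices of the private parts, and radii will choose those of the shared parts. Put
$$T=p(N+1),\qquad M=T+1,\qquad L_i=2^iM,\qquad \beta=T+\sum_{i=1}^kL_i.$$

For each $i$, create a set $A_i$ of $N^h$ *selectors*, one for each choice of a vertex in each private part of $i$. Also create a set $G_i$ of $k+1$ *guards*. The other nodes are *tests*. A test $e$ has a threshold $\tau(e,s)\in\{1,\dots,M\}$ for each selector $s$. It equals $M$ unless specified below.

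- **Balance tests.** For each $j\le p$ and $1\le a<N$, create a test with threshold $a+1$ on $A_{2j-1}$ and $N+1-a$ on $A_{2j}$.
- **Tuple tests.** Create a test for each set $F$ of $h$ vertices from distinct parts that is not an edge. A selector that disagrees with $F$ in one of its private parts has threshold 1. If $F$ contains vertex $a$ of the shared part of $(2j-1,2j)$, the other selectors of $A_{2j-1}$ have threshold $a+1$, and the other selectors of $A_{2j}$ have threshold $N+2-a$.

Join each $s\in A_i$ to the other selectors in $A_i$ by edges of length $M$, to the guards in $G_i$ by edges of length $L_i+1$, and to each test $e$ by an edge of length $L_i+\tau(e,s)$. Let $\omega$ be the shortest path metric. It has $n=\Theta_k(N^h)$ nodes and integer weights $O_k(N)$, and it can be computed in time $O_k(n^3)$.

Every edge has length at least $M$. A path from $A_i$ to a test contains an edge of length at least $L_i+1$, so a path with two or more edges is longer than $L_i+M$. Therefore
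$$\omega(s,e)=L_i+\tau(e,s)\qquad(s\in A_i). \tag{2}$$
A guard in $G_i$ is at distance $L_i+1$ from each node of $A_i$. It is at distance at least $2L_i$ from all other nodes, and at least $2L_i+L_j$ from $A_j$ for $j\ne i$.

**LEMMA 9.** *A solution of cost at most $\beta$ has exactly $k$ clusters, with centers $s_i\in A_i$ and radii $L_i+y_i$, where the $y_i$ are positive integers with sum at most $T$.*

PROOF. Fix a center for each cluster. We show by downward induction on $i$ that some cluster has its center in $A_i$ and radius at least $L_i+1$. Since $T+\sum_{j<i}L_j<L_i$, we have
$$\beta<2L_i+\sum_{j>i}L_j. \tag{3}$$

Some cluster contains two guards of $G_i$, and hence a guard other than its center. If its center lies in $A_i$, we are done. If it is the cluster already found for some $j>i$, its radius is at least $L_j+2L_i$. Otherwise it is a further cluster of radius at least $2L_i$. In the last two cases the cost is at least the right side of (3), which is impossible.

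These $k$ clusters are distinct, so there are no others. The bound on $\sum_i y_i$ follows from the budget. □

**LEMMA 10.** *A clique exists if and only if the optimum is at most $\beta$.*

PROOF. By (2), center $s_i$ with radius $L_i+y_i$ covers test $e$ exactly when $y_i\ge\tau(e,s_i)$. If $y_i\ge1$, it also covers $A_i\cup G_i$. By Lemma 9, cost at most $\beta$ is therefore attainable exactly when all tests can be covered using selectors $s_i\in A_i$ and positive integers $y_i$ with sum at most $T$. Note that a threshold of $M$ is never reached.

The balance test for $j$ and $a$ is uncovered exactly when $y_{2j-1}\le a$ and $y_{2j}\le N-a$. So all balance tests are covered exactly when $y_{2j-1}+y_{2j}\ge N+1$ for every $j$. Given the budget, this means
$$y_{2j-1}=b_j,\qquad y_{2j}=N+1-b_j,\qquad 1\le b_j\le N.$$
The selectors and the numbers $b_j$ thus describe an arbitrary choice of one vertex from each part.

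The test of $F$ is uncovered exactly when two conditions hold. First, all selectors agree with $F$. Second, whenever $F$ has a vertex $a$ in the $j$th shared part, $b_j\le a$ and $N+1-b_j\le N+1-a$, that is, $b_j=a$. Together these say that all vertices of $F$ are chosen. Hence all tuple tests are covered exactly when the chosen vertices form a clique. □

**THEOREM 3.** *Let $k\ge4$ be even and $\epsilon>0$. Consider $\mathrm{CMSR}_\Delta$ with $k$ clusters and integer weights $O_k(n)$.*

*(a) Under the hyperclique hypothesis, it has no $O(n^{7k/6-\epsilon})$ algorithm.*

*(b) Under the combinatorial clique hypothesis, it has no combinatorial $O(n^{5k/4-\epsilon})$ algorithm.*

PROOF. The ratio $t/h=k+k/(2h)$ equals $7k/6$ for $h=3$ and $5k/4$ for $h=2$. By Lemma 10, an $O(n^{t/h-\epsilon})$ algorithm would decide $(h,t)$-Clique in time $O_k(N^{t-h\epsilon}+N^{3h})$. Since $3h<t$, this contradicts the corresponding hypothesis. □

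Adding one very distant node raises $k$ by one without changing the optimum. Theorems 2 and 3 thus extend to all large $k$, with an additive constant lost in the exponent. For even $k\ge8$ we have $7k/6>k+1$, so Theorem 3(a) and Lemma 2 already give a conditional separation of the two metric problems.

### 5.2 An Algorithm for Fixed $k$

The triangle inequality is not needed here. As in [7], it suffices to cover $V$ by $k$ balls with distinct centers. We then put each center in its own cluster and assign every other node to a ball covering it.

Fix the centers. Rank the nodes $1,\dots,n$ by distance from the $i$th center, and let $r_i(v)$ be the rank of $v$. Let $c_i(x)$ be the distance from that center to the node of rank $x$, with $c_i(0)=0$. We must minimize $\sum_ic_i(x_i)$ over $x\in\{0,\dots,n\}^k$, subject to the condition that each $v$ has $x_i\ge r_i(v)$ for some $i$.

A *box* is a product of integer intervals $[a_i,b_i]$. Node $v$ is *undecided* in coordinate $i$ if $a_i<r_i(v)\le b_i$. The next lemma is a form of the partition in [16], [4].

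**LEMMA 11.** *The set $\{0,\dots,n\}^k$ can be partitioned into $O_k(n^{k/3})$ boxes, in each of which every node is undecided in at most two coordinates. Each box takes time $O_k(n^{O(1)})$ to generate.*

PROOF. Let $r=\lfloor n^{1/3}\rfloor+1$. We choose the intervals one coordinate at a time. For each set $J$ of at most three processed coordinates, let $P_J$ be the set of nodes undecided in all of them. We maintain $|P_J|\le n/r^{|J|}$.

At coordinate $i$, sort each nonempty $P_J$ with $|J|\le2$ by $r_i$, including $P_\emptyset=V$. Mark every $\lceil|P_J|/r\rceil$th node, and start a new interval at each marked rank. This creates $O_k(r)$ intervals, each leaving at most $|P_J|/r$ nodes of $P_J$ undecided. Continue separately in each interval. At the end, $|P_J|\le n/r^3<1$ whenever $|J|=3$. □

**LEMMA 12.** *Suppose $k$ variables range over subintervals of $\{0,\dots,n\}$, subject to at most $n$ constraints of the form "$x_i\ge a$ or $x_j\ge b$" with $i\ne j$. Then $\sum_ic_i(x_i)$ can be minimized in time $O_k(n^{O(1)})$, with an exponent independent of $k$.*

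PROOF. Call intervals $I,J$ of two different variables *mixed* if $I\times J$ contains both a pair satisfying all constraints between these variables and a pair violating one. Satisfying pairs are closed upwards, so mixed pairs $(I,J)$ and $(I',J')$ cannot have both $I<I'$ and $J<J'$. Families of $p$ and $p'$ disjoint intervals therefore have at most $p+p'$ mixed pairs, since each diagonal of their grid holds at most one.

We maintain a partition of each range into intervals, called *blocks*. We begin with singletons and merge adjacent blocks until each range is one block. The *load* of an interval $I$ of variable $i$ is
$$\sum_{j\ne i}\max\bigl(1,\ \text{number of blocks of } j\text{ mixed with }I\bigr).$$
We claim that every block can be kept at load at most $8k$. Initially all loads are $k-1$.

Relative to $I$, the blocks of variable $j$ are first wholly violating, then mixed, and then wholly satisfying. A merge can thus increase the number of mixed blocks only from 0 to 1. So it never increases the load of another block.

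It remains to find a merge whose result has small load. Let variable $i$ have $p_i$ blocks, and let $P=\sum_ip_i$. If $P<2k$, any merge will do. Otherwise, pair off consecutive blocks to obtain at least $(P-k)/2\ge P/4$ disjoint candidate unions. Their total load is at most
$$\sum_i\sum_{j\ne i}\bigl(2\lfloor p_i/2\rfloor+p_j\bigr)\le2kP.$$
One of them has load at most $8k$, which proves the claim.

A *selection* is a set of blocks belonging to distinct variables. Its value is the least cost of an assignment from those blocks that satisfies the constraints among those variables. We store the value, and an optimal assignment, for each selection that is connected in the graph of mixed pairs. This graph has degree at most $8k$, so there are $O_k(n)$ such selections. Initially they are single blocks.

The table determines the value of any selection. It is infinite if some pair of its blocks is wholly violating, and otherwise it is the sum over its connected components. After a merge, a selection containing the new block has the smaller of the values of two old selections. Other selections keep their values. The table can therefore be updated in time $O_k(n^{O(1)})$. After at most $kn$ merges, the selection of all blocks gives the optimum. □

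**THEOREM 4.** *CMSR can be solved in time $O_k(n^{4k/3+O(1)})$.*

PROOF. Try all centers and all boxes of Lemma 11. Within a box, ignore every node with $r_i(v)\le a_i$ for some $i$. Any other node can be covered only in a coordinate where it is undecided. If there is no such coordinate, discard the box. If there is one, raise the lower end of that range. If there are two, record a constraint for Lemma 12. Solve each box by that lemma and return the best solution. □

## 6. Concluding Remarks

For combinatorial algorithms, and under the combinatorial clique hypothesis, the best coefficient of $k$ in the exponent lies between $5/4$ and $4/3$ for radii. For metric diameters it lies between $1/4$ and $1/2$. Closing either gap is open.

The reduction in Section 4 uses exponentially large weights, whereas the one in Section 5.1 does not. We do not know whether ETH excludes time $f(k)n^{o(k)}$ for $\mathrm{CMSD}_\Delta$ when the weights are polynomially bounded.
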